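\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\LARGE\bf Artificial Spillback Is Worst-Case Optimal in Acyclic Queuing Networks with Finite Buffers and Adversarial Service Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The join-the-shortest-queue policy with artificial spillback (JSQ-AS) of Xie and Jin needs no knowledge of arrival or service rates, but it stacks up jobs along each route. We ask whether a better informed controller can do with less storage. We consider acyclic networks with Poisson arrivals, memoryless service, at most $L\ge2$ servers per route, room for $B$ jobs per server, and unlimited room at the origin. Holding suspends service, and the service rates may vary in reaction to the queue lengths. We show that the largest fraction of the min-cut capacity that can be guaranteed over all such networks is exactly $B/(B+L-1)$. A finite-buffer version of JSQ-AS is stable at every smaller load. At every larger load, there is a tree network that no policy stabilizes, even with centralized control, unlimited memory, and knowledge of the current rates. If the rates can change only at the ticks of a Poisson clock, on average once in $H$ service times, the guaranteed fraction is still $O(B(H+1)/L)$. The trees are exponentially large; polynomial size suffices if servers may share buffers.
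\end{abstract}

\section{Introduction}

A control policy is \emph{model data-independent} (MDI) if it uses queue lengths and topology but no arrival or service rates. Xie and Jin \cite{xie} proposed such policies for networks whose rates are unknown or change over time, and analyzed them with test functions that do not depend on the rates either. Their decentralized policy, JSQ-AS, sends each job to the shortest downstream queue and holds a server whose own queue is no longer than that one. Congestion is thus signaled upstream by a staircase of waiting jobs. With the unlimited buffers of \cite{xie}, there is always room for the staircase. With finite buffers and long routes there is not, and one might expect a centralized controller that knows the rates to do much better.

We show that, in the worst case, it can do no better at all. Suppose that routes have at most $L\ge2$ servers, that each server has room for $B$ jobs, and that service rates may react to the queue lengths. Let
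\begin{equation}\label{eq_eta}
\eta=\frac{B}{B+L-1}.
\end{equation}
We prove three results.
\begin{enumerate}
\item For every $\delta>0$, there are a tree network and a rule for varying its rates such that the min-cut capacity is always at least $1$, but no causal policy has throughput above $\eta+\delta$ (Theorem~\ref{thm_exact}).
\item If the rates are revised only at Poisson times with mean spacing $H$, the throughput can still be held to $100(B+2)(H+1)/L$ (Theorem~\ref{thm_slow}). For any fixed $H$ and any fixed load, buffers must therefore grow linearly with $L$.
\item JSQ-AS, applied directly to the finite-buffer network, is stable whenever the load is at most some $\rho<\eta$. With per-class buffers, an MDI sequencing rule that observes the origin queues extends this to multiple classes (Theorem~\ref{thm_policy}).
\end{enumerate}
Hence the critical buffer size at load $\rho$ is $(L-1)\rho/(1-\rho)$. The first result also has a consequence for constant rates: no rate-independent Lyapunov function can certify a load above $\eta$ on all these networks, whatever the policy (Corollary~\ref{cor_test}).

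Without route expansion, JSQ-AS is a form of the backpressure policy of Tassiulas and Ephremides \cite{te}. For policies of this kind, it is known in related models that buffers of order $1/\epsilon$ times the route length or network size secure a fraction $1-\epsilon$ of the capacity. See \cite{al,abs} for dynamic and adversarial networks, and \cite{gls,lms} for stochastic networks with finite buffers. Our third result follows these arguments while keeping track of the exact constant. The growth of backpressure queues with the route length is studied in \cite{bss,stolyar}, but those results concern a particular policy.

Lower bounds for all policies are known in adversarial packet routing. The closest is due to Bunn and Ostrovsky \cite{bo}. They show that a deterministic online protocol on $n$ nodes can lose a factor of order $n$ against an offline protocol with the same buffers. Their adversary selects nodes by queue length and is analyzed by a potential function, as ours is. However, it activates one link at a time, and the offline protocol uses foresight and storage to assemble routes. In our setting a complete route with enough capacity is available at every instant, and the controller is told which one it is. Buffer lower bounds for adversarial arrivals with many destinations appear in \cite{mpr}. For trees with one destination and fixed, deterministic service, centralized control needs only buffers independent of the depth \cite{mp}. We know of no earlier result that determines the exact trade-off \eqref{eq_eta}, or that forces buffers linear in the depth when the rates are feasible at every instant and known to the controller.

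Our approach is to use a piecewise-linear test function against the controller. The function values each job by the rank of its queue among parallel queues. The ranks divide $[0,1]$ into at most $B+1$ intervals in each layer of the network, and choosing a route amounts to choosing one interval per layer. The controller gains only on the gaps between consecutive intervals. An extremal inequality for partitions (Lemma~\ref{lmm_partition}) shows that the gaps can always be made to total at most $\eta$.

The lower bounds have three restrictions. The rates react to the state, and some such reaction is necessary (Remark~\ref{rem_oblivious}). A held server makes no progress, so a completed service cannot be stored for later release. Finally, the trees have size exponential in a polynomial of $B$ and $L$; we obtain polynomial size only when servers may share buffers (Proposition~\ref{prp_shared}).

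Section~\ref{sec_model} sets up the model. Section~\ref{sec_criterion} builds the trees and a criterion that bounds their throughput. Section~\ref{sec_centralized} proves the lower bounds, Section~\ref{sec_decentralized} proves the matching guarantee, and Section~\ref{sec_conclude} lists open questions.

\section{Queuing network with finite buffers}
\label{sec_model}

A \emph{network} is a finite acyclic directed graph consisting of an origin $S$, a destination $T$, and a set $\mathcal N$ of servers. A \emph{route} is a path from $S$ to $T$. Every server lies on a route, and every route contains a server. The \emph{depth} is the largest number of servers on a route. Jobs arrive at $S$ as a Poisson process of rate $\lambda>0$, and any number of them may wait there. Server $n$ contains $x_n\in\{0,\dots,B\}$ jobs, where $B\ge1$. We write $X(t)$ for the vector of all queue lengths, including that of the origin, and $|X(t)|$ for their sum. The initial state is fixed and arbitrary.

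A \emph{policy} has the following actions. It may \emph{admit} a waiting job instantly to a server adjacent to $S$ that is not full. It may \emph{route} a nonempty server $n$ to a downstream neighbor that is not full; $T$ is never full. The server then completes a service with intensity $\mu_n(t)$, and the job moves at that instant. The policy may also slow a server down or \emph{hold} it, which suspends its service. This is how holding enters the mean-velocity formula of \cite[Definition~2]{xie}. Policies are \emph{causal}: they may randomize and use the whole history, including the current rates, but cannot foresee events.

The \emph{service rates} $\mu_n(t)$ are positive, bounded, predictable processes. In particular, they may depend on past and present queue lengths. Let $\mu^{mc}(t)$ be the least total rate of a set of servers that meets every route. The \emph{load is at most $\rho$} if $\lambda\le\rho\mu^{mc}(t)$ for all $t$.

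In a \emph{multi-class} network, class $c$ has an origin $S_c$, a destination $T_c$, an arrival rate $\lambda_c>0$, and room for $B$ jobs at each server. Its route set $\mathcal R_c$ consists of the paths through servers from $S_c$ to $T_c$. A server works on one class at a time, with preemption allowed. The load is at most $\rho$ if at each time there are route flows $\xi_r\ge0$ such that
\begin{equation}\label{eq_load}
\sum_{r\in\mathcal R_c}\xi_r=\lambda_c\quad\text{for all }c,
\qquad
\sum_{r\ni n}\xi_r\le\rho\mu_n(t)\quad\text{for all }n.
\end{equation}
For one class the two definitions agree, by the max-flow min-cut theorem. Only Section~\ref{sec_decentralized} uses more than one class.

A network is \emph{stable} if
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E|X(s)|\,ds<\infty.
\]
Let $D(t)$ count the jobs delivered to $T$ by time $t$. The \emph{throughput} is $\limsup_t D(t)/t$. If it is almost surely at most a constant smaller than $\lambda$, then the origin queue grows linearly, and the network is unstable by Fatou's lemma.

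\section{Throughput criterion}
\label{sec_criterion}

We construct a tree and a way of varying its rates in Section~\ref{sub_tree}. In Section~\ref{sub_test} we bound the deliveries under every policy in terms of a choice of intervals in $[0,1]$.

\subsection{Tree network and service rates}
\label{sub_tree}

Fix $L\ge2$ and an integer $M\ge4B$, and put
\[
K_i=M^{2(L-i)+1},\qquad 2\le i\le L.
\]
Layer $L+1$ consists of $T$. For $i=L,\dots,2$, each node in layer $i+1$ has its own $K_i(M+1)^{BL}$ upstream neighbors, called its \emph{children}; these form layer $i$. Each node in layer $2$ has one child in layer $1$, and each node in layer $1$ is adjacent to $S$. The nodes in layers $1,\dots,L$ are the servers. We call the nodes in layers $3,\dots,L+1$ \emph{parents}. Every server has exactly one downstream neighbor.

The rates are set by an \emph{adversary}. For each parent in layer $i+1$, the adversary keeps a \emph{team} of $K_i$ of its children and a rounded histogram of their queue lengths.

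\begin{dfn}[Profiles and labels]
A \emph{profile} is a probability vector $(p_0,\dots,p_B)$ whose entries are multiples of $1/M$. It assigns to queue length $m$ the interval
\[
I_m=\Big[\sum_{j>m}p_j,\ \sum_{j\ge m}p_j\Big].
\]
The intervals with $p_m>0$ form a partition of $[0,1]$, with shared endpoints.

To \emph{record} the profile of a parent, take the fractions of its team that have $0,\dots,B$ jobs. Select a largest fraction, round all the others down to multiples of $1/M$, and add the remainder to the selected one.

A node in layer $2$ has the empty \emph{label}. All members of a team will have the same label. The label of a parent is the common label of its team, followed by its own recorded profile.
\end{dfn}

There are at most $(M+1)^B$ profiles, and hence at most $(M+1)^{BL}$ labels in any layer. By the pigeonhole principle, a parent can always find a team with a common label. At time $0$ we go through the layers in increasing order, choosing such teams and recording their profiles. Each parent also has a \emph{counter} of the queue length changes in its team since its profile was recorded.

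Time is divided into \emph{rounds}, whose ends will be specified in Section~\ref{sec_centralized}. At the end of a round, a parent in layer $i+1$ \emph{expires} if its counter is at least $K_i/M$. We then go through the layers in increasing order and do the following.
\begin{enumerate}
\item Each parent strictly downstream of an expired parent chooses a new team with a common label.
\item Each parent that expired or chose a new team records its profile and resets its counter to zero.
\end{enumerate}
Whenever the label of a node changes, its parent chooses a new team. Thus, at the start of every round, each team has a common label and each counter is below its threshold.

At the start of a round, the label of $T$ lists one profile for each of the layers $2,\dots,L$. Let $P_2,\dots,P_L$ be the corresponding partitions. A \emph{selection rule} picks an interval $[a_i,b_i]\in P_i$ for each $i$, and with it a queue length $m_i$. Put $u_{L+1}=T$. For $i=L,\dots,2$, let $u_i$ be a member of the team of $u_{i+1}$ that has $m_i$ jobs. Because teams have common labels, the profile of $u_{i+1}$ is the one that defines $P_i$, so $u_i$ exists by Lemma~\ref{lmm_rank} below. Let $u_1$ be the child of $u_2$.

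We call $(u_1,\dots,u_L)$ the \emph{active route}. During the round, the rates are
\begin{equation}\label{eq_rates}
\mu_n=\begin{cases}1&\text{if $n$ is on the active route},\\
\gamma:=1/(M|\mathcal N|)&\text{otherwise}.\end{cases}
\end{equation}
Every cut meets the active route, so $\mu^{mc}(t)\ge1$ at all times.

\subsection{Throughput of the tree network}
\label{sub_test}

For $z\in\mathbb R^K$, define
\[
\varphi(z)=\min_\sigma\sum_{j=1}^K\frac{\sigma(j)}{K}z_j,
\]
where $\sigma$ ranges over the permutations of $\{1,\dots,K\}$. The minimizers are the rankings of the entries from largest to smallest. In each coordinate, $\varphi$ is nondecreasing with slope at most $1$. Also, $0\le\varphi\le BK$ on $[0,B]^K$.

The \emph{test function} $W$ is the sum of $\varphi$ over the queue length vectors of all current teams. Teams are disjoint, so $0\le W\le B|\mathcal N|$. Arrivals and admissions do not affect $W$. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

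\begin{lmm}\label{lmm_rank}
At the start of a round, consider a parent with profile $p$ and team queue lengths $z$. Suppose that $p_m>0$ and $I_m=[a,b]$. Then some team member has exactly $m$ jobs. For every such member $u$ and every integer $\Delta$,
\[
\varphi(z+\Delta e_u)-\varphi(z)\le a\Delta^+-b\Delta^-+\frac{B+2}{M}|\Delta|,
\]
where $e_u$ is the unit vector of $u$.
\end{lmm}

\noindent\emph{Proof.}
Let $K\ge M$ be the team size. When the profile was recorded, a fraction at least $1/M$ of the team had $m$ jobs. This is clear for a fraction that was rounded down, and the largest fraction is at least $1/(B+1)\ge1/M$. Fewer than $K/M$ changes have occurred since, so one such member remains.

Let $a'$ and $b'$ be the current fractions of the team with more than $m$ and with at least $m$ jobs. Rounding alters a sum of fractions by at most $B/M$, and the later changes alter it by at most $1/M$. Hence $|a'-a|$ and $|b'-b|$ are at most $(B+1)/M$. One minimizing permutation for $z$ gives $u$ the rank $Ka'+1$, and another gives it the rank $Kb'$. Using the first if $\Delta\ge0$ and the second otherwise, we get
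\[
\varphi(z+\Delta e_u)-\varphi(z)\le(a'+1/K)\Delta^+-b'\Delta^-,
\]
which gives the claim.
\hfill$\square$

\begin{dfn}[Gain]
Suppose that $u_i$ completes $n_i$ services in a round, and put $\Delta_i=n_{i-1}-n_i$ for $2\le i\le L$. The \emph{gain} of the round is
\begin{equation}\label{eq_gain}
G=n_L+\sum_{i=2}^L\big(a_i\Delta_i^+-b_i\Delta_i^-\big).
\end{equation}
\end{dfn}

\begin{prp}\label{prp_criterion}
For every policy and selection rule, if round $k$ ends at time $t$, then
\[
D(t)\le G_1+\dots+G_k+\mathcal E(t),
\]
where $G_j$ is the gain of round $j$ and $\mathcal E$ is a nondecreasing process with $\limsup_t\mathcal E(t)/t\le11BL/M$ almost surely.
\end{prp}

\noindent\emph{Proof.}
Teams are fixed within a round, so the change in $D+W$ during the round depends only on the net effect of its completions. Apply the completions on the active route first. They raise $D$ by $n_L$ and change the queue of $u_i$ by $\Delta_i$ for $2\le i\le L$. These servers belong to different teams. By Lemma~\ref{lmm_rank}, $D+W$ rises by at most
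\[
G+\frac{B+2}{M}\sum_{i=2}^L|\Delta_i|\le G+\frac{6B}{M}\sum_{i=1}^Ln_i.
\]
Each remaining completion lowers one queue and raises either another queue or $D$. It therefore raises $D+W$ by at most $1$.

Between rounds, the expiry of a parent in layer $i+1$ causes one new team to be chosen in each layer $j$ with $i<j\le L$. This changes $W$ by at most $B\sum_{j>i}K_j\le2BK_i/M^2$. The expiry clears at least $K_i/M$ counted changes, so it costs at most $2B/M$ per change. A completion causes at most two counted changes. The cost of all new teams is therefore at most $4B/M\le1$ per completion.

Let $N_1(t)$ and $N_0(t)$ count the completions on and off the active route. Summing over rounds and using $0\le W\le B|\mathcal N|$ gives the inequality with
\[
\mathcal E(t)=B|\mathcal N|+\frac{10B}{M}N_1(t)+2N_0(t).
\]
By \eqref{eq_rates}, the intensities of $N_1$ and $N_0$ are at most $L$ and $1/M$. Hence $\limsup_t\mathcal E(t)/t\le(10BL+2)/M\le11BL/M$.
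\hfill$\square$

\begin{rem}
The proof does not use the buffer limit in layer $1$. The throughput bounds below therefore also apply with unlimited buffers and no waiting room at the origin, as in \cite{xie}, to any policy that keeps the queues beyond the first layer at most $B$.
\end{rem}

\section{Limits of centralized control}
\label{sec_centralized}

We now choose the rounds and the selection rule. The first choice gives the exact constant, and the second keeps the rates fixed for long periods. Neither depends on the policy.

\begin{thm}[Exact limit]\label{thm_exact}
Let $B\ge1$, $L\ge2$, and $\delta>0$. There are a single-class tree network of depth $L$ and a rule that sets its service rates in $(0,1]$ from the history of the queue lengths, with $\mu^{mc}(t)\ge1$ for all $t$, such that every causal policy has throughput at most
\[
\frac{B}{B+L-1}+\delta
\]
almost surely, for every $\lambda$. In particular, if $\lambda>\eta+\delta$, the load is at most $\lambda$ and no policy is stabilizing.
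\end{thm}

\begin{thm}[Slowly varying rates]\label{thm_slow}
Let $B\ge1$ and $L\ge2$. There is a single-class tree network of depth $L$ with the following property. For every $H>0$, there is a rule that sets its service rates in $(0,1]$ from the history of the queue lengths, keeps $\mu^{mc}(t)\ge1$, and revises the rates only at the ticks of an independent Poisson clock of rate $1/H$, such that every causal policy almost surely has throughput at most
\[
\frac{100(B+2)(H+1)}{L}.
\]
\end{thm}

A drift inequality that holds for several constant rate vectors, with the same function, also holds when the rates switch among them. This limits the use of rate-independent test functions even when rates are assumed constant.

\begin{cor}\label{cor_test}
Take the network of Theorem~\ref{thm_exact} and $\lambda>\eta+\delta$. For each constant rate vector $\mu$ of the form \eqref{eq_rates}, take any stationary Markov policy, possibly depending on $\mu$, and let $\mathcal A_\mu$ be the resulting generator. There is no function $V\ge0$ of the queue lengths such that, for every such $\mu$, $\mathcal A_\mu V\le-1$ outside a finite set.
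\end{cor}

\noindent\emph{Proof.}
Suppose that $V$ exists. There are finitely many vectors $\mu$, so one finite set $F$ and one constant $C$ give $\mathcal A_\mu V\le-1+C\mathbf 1_F$ for all of them. Against the adversary of Theorem~\ref{thm_exact}, use at each time the policy for the current rates. Dynkin's formula, with localization and $V\ge0$, yields
\[
t\le V(X(0))+C\int_0^t\Pr\{X(s)\in F\}\,ds.
\]
But $|X(s)|\to\infty$ almost surely, so the integral is $o(t)$, a contradiction.
\hfill$\square$

\subsection{Numerical example}

Let $B=1$ and $L=4$. Suppose that the recorded fractions of occupied servers in layers $2,3,4$ are $0.3$, $0.5$, and $0.8$. In layer $2$, an occupied server corresponds to $[0,0.3]$ and an empty one to $[0.3,1]$; the other layers are similar. The adversary can choose $u_2$ occupied and $u_3,u_4$ empty. Then $u_1$ is blocked and $u_3,u_4$ are starved. Only $u_2$ can work on the active route, and its completion has gain $0.5-0.3=0.2$.

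Whatever the three fractions are, one of the four successive increments from $0$ to $1$ is at most $1/4=\eta$. Lemma~\ref{lmm_partition} extends this observation to every $B$.

\subsection{Proof of Theorem~\ref{thm_exact}}

\begin{lmm}\label{lmm_partition}
Let $P_2,\dots,P_L$ be partitions of $[0,1]$, each into at most $B+1$ closed intervals of positive length. One can choose $[a_i,b_i]\in P_i$ such that, with $b_1=0$ and $a_{L+1}=1$,
\begin{equation}\label{eq_gaps}
\sum_{i=1}^L(a_{i+1}-b_i)^+\le\frac{B}{B+L-1}.
\end{equation}
\end{lmm}

\noindent\emph{Proof.}
For $y\in[0,1]$, define
\[
f_1(y)=y,\qquad f_i(y)=\min_{[a,b]\in P_i}\big\{f_{i-1}(a)+(y-b)^+\big\}.
\]
The least value of the sum in \eqref{eq_gaps} is $\theta:=f_L(1)$, and we may assume $\theta>0$. Each $f_i$ is nonnegative, nondecreasing, and $1$-Lipschitz. Choosing an interval that contains $y$ shows that $f_i\le f_{i-1}$. Hence $f_i(0)=0$ and $f_i(1)\ge\theta$.

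For $0\le s<\theta$, let
\[
g_i(s)=\max\{y\in[0,1]:f_i(y)\le s\}<1.
\]
Then $g_1(s)=s$, and the Lipschitz property gives $g_L(s)\le1-\theta+s$. Therefore
\begin{equation}\label{eq_total}
\int_0^\theta\big(g_L(s)-g_1(s)\big)\,ds\le\theta(1-\theta).
\end{equation}

Fix $i\ge2$. Let $0=y_0<\dots<y_r=1$ be the endpoints of $P_i$, so that $r\le B+1$, and put $s_m=f_{i-1}(y_m)$. The last interval of $P_i$ gives $s_{r-1}\ge f_i(1)\ge\theta$. Thus the at most $B$ sets
\[
J_m=[s_{m-1},s_m)\cap[0,\theta),\qquad1\le m\le r-1,
\]
partition $[0,\theta)$.

Let $s\in J_m$. Since $f_i(y)\le s_{m-1}+(y-y_m)^+$ and $g_i(s)<1$, we have
\[
g_i(s)\ge y_m+s-s_{m-1}.
\]
Since $f_{i-1}(y_m)=s_m>s$, monotonicity and the Lipschitz property give
\[
g_{i-1}(s)\le y_m+s-s_m.
\]
So $g_i-g_{i-1}\ge s_m-s_{m-1}\ge|J_m|$ on $J_m$. By the Cauchy--Schwarz inequality,
\[
\int_0^\theta\big(g_i(s)-g_{i-1}(s)\big)\,ds\ge\sum_m|J_m|^2\ge\frac{\theta^2}{B}.
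\]
Summing over $i=2,\dots,L$ and comparing with \eqref{eq_total} gives $(L-1)\theta/B\le1-\theta$. This is \eqref{eq_gaps}.
\hfill$\square$

\medskip
To prove the theorem, take $M\ge\max\{4B,11BL/\delta\}$. End a round at every service completion, and select the intervals by Lemma~\ref{lmm_partition}. By \eqref{eq_gain}, a round ended by $u_i$ has gain $a_{i+1}-b_i$, and a round ended by any other server has gain $0$.

Each $u_i$ completes services with intensity at most $1$. By \eqref{eq_gaps}, the sum of the positive parts of the gains up to time $t$ has a compensator at most $\eta t$. The difference between the sum and its compensator is a martingale with jumps at most $1$ and predictable quadratic variation at most $t$. It is therefore $o(t)$ almost surely. Deliveries occur only at the ends of rounds, so Proposition~\ref{prp_criterion} bounds the throughput by $\eta+11BL/M\le\eta+\delta$.
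\hfill$\square$

\subsection{Proof of Theorem~\ref{thm_slow}}

Take $M=3BL^2$ and end a round at every tick of the clock. The controller can now move many jobs in a round. We choose overlapping intervals, so that it is penalized when neighboring servers have completed different numbers of services. We then show that it cannot serve jobs without incurring this penalty.

\subsubsection{Selection rule}

Put $\ell=\lfloor L/2\rfloor\ge L/3$ and $w=(4H+\frac12)/\ell$. For a shift $k\in\{1,\dots,\ell\}$, define
\[
c_i=\min\{1,(i-k)^+/\ell\},\qquad1\le i\le L+1.
\]
Then $c_1=0$ and $c_{L+1}=1$. The increment $c_{i+1}-c_i$ equals $1/\ell$ if $k\le i<k+\ell$, in which case we call $u_i$ a \emph{ramp server}. Otherwise it is zero.

An index $i\in\{2,\dots,L\}$ is \emph{good} if $c_i$ is at distance at least $w$ from every endpoint of $P_i$. The server $u_i$ is good if both $i$ and $i+1$ are good indices.

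Fix $i$. As $k$ ranges over the shifts with $k<i<k+\ell$, the values $c_i$ are distinct multiples of $1/\ell$. The partition $P_i$ has at most $B+2$ endpoints. So $i$ fails to be good for at most $(B+2)(2w\ell+1)=(B+2)(8H+2)$ of these shifts. Only indices $2\le i<2\ell$ occur here. By averaging, for some shift $k$, at most $2(B+2)(8H+2)$ indices with $k<i<k+\ell$ fail to be good.

Use this shift, and select in each $P_i$ an interval containing $c_i$. Each of the indices just counted affects two ramp servers, and the indices $k$ and $k+\ell$ affect one each. Hence the number of ramp servers that are not good is at most
\begin{equation}\label{eq_bad}
2+4(B+2)(8H+2)\le32(B+2)(H+1).
\end{equation}

\subsubsection{Gain in a round}

Measure time from the start of the round, let $\tau$ be its length, and condition all expectations on the preceding history. Let $\Delta_i(t)$ be the value of $\Delta_i$ computed from the completions up to time $t$, and put
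\[
R(t)=\sum_{i\text{ good}}|\Delta_i(t)|.
\]
We have $a_i\le c_i\le b_i$, with a margin of $w$ on both sides at good indices. Summation by parts in \eqref{eq_gain} gives
\begin{equation}\label{eq_penalty}
G\le n_L+\sum_{i=2}^Lc_i\Delta_i-wR(\tau)
=\frac1\ell\sum_{i=k}^{k+\ell-1}n_i-wR(\tau).
\end{equation}

A completion by $u_i$ affects only $\Delta_i$ and $\Delta_{i+1}$. Call $u_i$ \emph{unbalanced} at time $t$ if some good index $j\in\{i,i+1\}$ has $\Delta_j(t-)\ne0$. Let $Z$ count the completions by unbalanced servers in the round. At most $2R(t-)$ servers are unbalanced at time $t$, and the round ends with intensity $1/H$. Therefore
\[
\E Z\le2\,\E\int_0^\tau R(t)\,dt=2H\,\E R(\tau).
\]

Let $Y$ count the completions by good servers that are not unbalanced. Each of them raises $R$ by $2$. Only the completions counted by $Z$ can lower $R$, and each lowers it by at most $2$. Hence $R(\tau)\ge2Y-2Z$. The expected number of completions by good servers is then at most
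\[
\E[Y+Z]\le\tfrac12\E R(\tau)+2\E Z\le(4H+\tfrac12)\E R(\tau)=w\ell\,\E R(\tau).
\]
In expectation, the last term of \eqref{eq_penalty} thus pays for all good servers. Each other ramp server completes at most $H$ services in expectation. By \eqref{eq_bad},
\[
\E G\le\frac{32(B+2)(H+1)}{\ell}\,H\le\frac{96(B+2)(H+1)}{L}\,H.
\]

Finally, $|G|\le3\sum_in_i$, and $\sum_in_i$ is dominated by a Poisson process of rate $L$ run for time $\tau$. The gains therefore have uniformly bounded second moments, and the strong law for martingale differences applies. The $j$th tick $t_j$ satisfies $t_j/j\to H$, and $D$ is nondecreasing. Proposition~\ref{prp_criterion} now bounds the throughput by
\[
\frac{96(B+2)(H+1)}{L}+\frac{11}{3L}\le\frac{100(B+2)(H+1)}{L}.
\]
\hfill$\square$

\subsection{Shared buffers}

The teams and labels were needed because each server has its own queue. In the model usual for packet networks \cite{te}, jobs wait at \emph{stations}, and each link is a server that draws from the buffer at its tail. Let each station have room for $B$ jobs. Routes and cuts now consist of links.

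\begin{prp}\label{prp_shared}
With shared buffers, the throughput bound $\eta+\delta$ holds for every causal policy in a layered network of depth $L$ with $(L-1)\lceil L/\delta\rceil$ stations. The rates are a fixed function of the current queue lengths and satisfy $\mu^{mc}(t)\ge1$.
\end{prp}

\noindent\emph{Proof.}
Put $K=\lceil L/\delta\rceil$ stations in each of the layers $2,\dots,L$. Let $S$ and $T$ form layers $1$ and $L+1$, and link all pairs of nodes in consecutive layers. Let $W$ be the sum of $\varphi$ over layers $2,\dots,L$, and define $P_i$ from the exact histogram of layer $i$. Choose intervals by Lemma~\ref{lmm_partition}, and a station with the corresponding queue length in each layer. Give rate $1$ to the links of the resulting route, and total rate at most $1/K$ to all other links.

By the ranking argument of Lemma~\ref{lmm_rank}, a completion on the $i$th link of the route raises $D+W$ by at most $a_{i+1}-b_i+1/K$, without the term $1/K$ if $i=L$. Any other completion raises it by at most $1$. The drift of $D+W$ is therefore at most $\eta+L/K$. Since $W$ is bounded, the martingale strong law gives the claim.
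\hfill$\square$

\section{Decentralized control attaining the limit}
\label{sec_decentralized}

We apply the routing and holding rules of \cite{xie} to the original network, without route expansion. For several classes, we weight the queue differences by the origin queues, as in \cite{gls,lms}.

For class $c$, neighbors are taken in the subnetwork formed by $\mathcal R_c$. Let $z_c$ be the length of the queue at $S_c$, let $x_n^c$ be the number of class-$c$ jobs at $n$, and put $x^c_{T_c}=0$. Define
\[
d_n^c=\big(x_n^c-\min_m x_m^c\big)^+,
\]
where $m$ ranges over the downstream neighbors of $n$. Put $d_n^c=0$ if $n$ is outside the subnetwork.

\begin{dfn}[Finite-buffer JSQ-AS]
The policy acts as follows.
\begin{enumerate}
\item (Admission) While $z_c>0$ and a server adjacent to $S_c$ has fewer than $B$ class-$c$ jobs, a waiting job joins the shortest such queue.
\item (Holding) Server $n$ is held if $d_n^c=0$ for every $c$.
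\item (Sequencing) Otherwise it works at full speed on a class that maximizes $z_cd_n^c$ among those with $d_n^c>0$.
\item (Routing) A served job joins a shortest downstream queue of its class.
\end{enumerate}
\end{dfn}

A served job always moves to a strictly shorter queue, so no buffer overflows. The policy is MDI. For one class the sequencing rule is void, and each decision depends only on a queue and its immediate downstream queues.

\begin{thm}[Guarantee of JSQ-AS]\label{thm_policy}
In every single-class or multi-class acyclic network of depth at most $L$, finite-buffer JSQ-AS is stabilizing under all bounded predictable service rates of load at most $\rho$, provided that $\rho<B/(B+L-1)$.
\end{thm}

Theorems~\ref{thm_exact} and~\ref{thm_policy} together determine the critical buffer size.

\begin{cor}\label{cor_buffer}
Let $L\ge2$ and $0<\rho<1$, and allow the rates to react to the queue lengths. If $B>(L-1)\rho/(1-\rho)$, then finite-buffer JSQ-AS stabilizes every network of depth at most $L$ at load at most $\rho$. If $B<(L-1)\rho/(1-\rho)$, then some such network and rates admit no stabilizing causal policy.
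\end{cor}

We make no claim in the case of equality.

\subsection{Numerical example}

Let $L=10$ and $\rho=0.9$, so that the critical buffer size is $81$. With $B=82$, comparing neighboring queues stabilizes every single-class network of this depth. With $B=80$ we have $\eta=80/89<0.9$, and there is a network that a central controller cannot stabilize even if it sees every queue and every current rate.

\subsection{Proof of Theorem~\ref{thm_policy}}

Let $\kappa=B+L-1$. Let $h_n^c\le L$ be the largest number of servers on a path from $n$ to $T_c$, counting $n$, and put $h^c_{T_c}=0$. Then $h_m^c\le h_n^c-1$ for each downstream neighbor $m$ of $n$. We use the rate-independent test functions
\[
V_c=\kappa z_c+\sum_n\sum_{j=1}^{x_n^c}(j-1+h_n^c),
\qquad
U=\frac12\sum_cV_c^2.
\]
Each term $j-1+h_n^c$ lies in $[0,\kappa]$. Hence $\kappa z_c\le V_c\le\kappa z_c+\kappa B|\mathcal N|$, an admission does not raise $V_c$, and a class-$c$ arrival raises it by at most $\kappa$. A class-$c$ job that moves from $n$ to a shortest downstream queue $m$ changes $V_c$ by
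\[
(x_m^c+h_m^c)-(x_n^c-1+h_n^c)\le-d_n^c.
\]
The rates and the $d_n^c$ are bounded. So, for a constant $C$, the drift of $U$ is at most
\begin{equation}\label{eq_drift}
C+\kappa\Big(\kappa\sum_c\lambda_cz_c-\sum_n\mu_n(t)\max_cz_cd_n^c\Big).
\end{equation}

If $z_c>0$, the first server of every route $r\in\mathcal R_c$ has $B$ class-$c$ jobs. Telescoping along the route gives $\sum_{n\in r}d_n^c\ge B$. With the flows from \eqref{eq_load},
\[
\rho\sum_n\mu_n(t)\max_cz_cd_n^c
\ge\sum_cz_c\sum_{r\in\mathcal R_c}\xi_r\sum_{n\in r}d_n^c
\ge B\sum_c\lambda_cz_c.
\]
Thus \eqref{eq_drift} is at most $C-\kappa(B/\rho-\kappa)\sum_c\lambda_cz_c$, where $B/\rho-\kappa>0$. Integrating and using $U\ge0$ bounds the time average of $\E\sum_c\lambda_cz_c$. All other queues are bounded, so the network is stable.
\hfill$\square$

\begin{rem}
For one class, the same proof covers shared buffers. Let a link $(u,v)$ work if and only if $x_u>x_v$, reading a nonempty origin as having $B$ jobs. Let $h_v\le L-1$ be the largest number of links from station $v$ to $T$. Every completion then lowers $V_c$ by at least $x_u-x_v$. So the constant in Proposition~\ref{prp_shared} is exact as well.
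\end{rem}

\begin{rem}\label{rem_oblivious}
The adversary's reaction to the state cannot simply be dropped. Take the tree with $B=1$, an origin that is never empty, and a schedule of active routes fixed in advance. Hold all servers off the active route, run its first and last servers at half speed, and run the others at full speed. The route is then an exclusion process with both boundary rates $1/2$, which preserves the uniform distribution on occupancies \cite{dehp}. Started from this distribution on layers $2,\dots,L$, the network delivers jobs at mean rate $1/4$ under every schedule. By contrast, $\eta=1/L$.
\end{rem}

\section{Concluding remarks}
\label{sec_conclude}

For acyclic networks with finite buffers and service rates that react to the state, the worst-case guaranteed load is $B/(B+L-1)$. For one class, a decentralized policy that knows no rates reaches this threshold. Centralization, memory, and knowledge of the current rates cannot raise it. Any improvement on artificial spillback in this model must therefore use further assumptions on the topology or on how the rates vary.

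Three questions remain open here. The first is whether networks of polynomial size attain the bound when every server has its own buffer. The second is the exact dependence on $H$ in Theorem~\ref{thm_slow}. The third is how much a controller gains if a server can finish a job and release it later, which our lower bounds do not cover.

\end{document}
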